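\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\proof}{\noindent {\bf Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}{\bar{r}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{{\rm diam}}

\begin{document}
\title{A Rolling-Ball Proof of the Fast Rate\\ in Blackwell's Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In his treatment of approachability through Online Convex Optimization, Shimkin (2015) found that Blackwell's algorithm approaches a smooth convex target at the rate $O(\log T/T)$. We give a short elementary proof of this theorem, under the same hypotheses and with a sharper bound. The proof is Blackwell's own expansion of a square, with distances measured from the center of a ball inscribed in the target. The existence of that ball is proved in a few lines, and no regret analysis is needed. We also show that the regret bound behind the original argument can fail when the average reward enters the target, and we restore it by a different choice of steering vectors inside the target.
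\end{abstract}

\section{Introduction}\label{sec:intro}

In a repeated game with vector rewards, a set $S$ is \emph{approachable} if one player, the agent, can drive the average reward $\br_T$ to $S$ whatever the other player, Nature, does. Blackwell \cite{black} characterized the convex approachable sets and gave an algorithm that steers along the direction of projection onto $S$. Expanding a squared distance shows that it converges at the rate $O(T^{-1/2})$.

Abernethy, Bartlett and Hazan \cite{ABH} showed that steering directions can also be supplied by a no-regret algorithm. Shimkin \cite{Shimkin} gave a direct form of this reduction, based on Online Convex Optimization (OCO) and the support function of $S$, and identified Blackwell's algorithm with Follow the Leader (FTL) and with its regularized version (RFTL). The reduction takes only a few lines. The substantial new theorem of that paper is its Proposition~7, which gives for Blackwell's algorithm
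\begin{equation}\label{goal}
\dist(\br_T,S)\le C_0\,\frac{1+\ln T}{T}\,,\qquad C_0=\kappa_0\,\diam(\cR)\,\|\cR-S\|\,,
\end{equation}
when the unit normal of $S$ is $\kappa_0$-Lipschitz. Here $\cR$ is the reward set. The argument there uses the dual formula for the distance, the identification with FTL, the be-the-leader inequality, a stability estimate for the leaders, a Lipschitz estimate for the losses, and a separate treatment of the visits to $S$. The last of these steps has a gap, as we explain in Section~\ref{sec:ftl}.

We know of no different proof of \eqref{goal}. The closest later result is that of AmaniHamedani and Walton \cite[Theorem 3.4]{AW}, who obtain the rate $O(\log T/T)$ for a convex objective with Lipschitz gradient, by a recursion of Frank--Wolfe type. Our recursion has the same form. Their theorem does not apply to $\dist(\cdot,S)$, which is not differentiable on $\partial S$, and when applied to the squared distance it gives only $\dist(\br_T,S)=O(\sqrt{\log T/T})$. Logarithmic regret of FTL under other curvature conditions is studied in \cite{HAK,HLGS}.

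Our proof of \eqref{goal} changes one thing in Blackwell's proof. He bounds the distance from the next average to $S$ by its distance to the current projection point. We bound it by the distance to a ball of radius $1/\kappa_0$ that lies in $S$ and touches $\partial S$ at that point. The center of this ball is at least $1/\kappa_0$ away, so a sideways step of length $\epsilon$ costs at most $\kappa_0\epsilon^2/2$, however close to $S$ the average may be.

Section~\ref{sec:2} sets up the model and recalls the OCO reduction. Section~\ref{sec:3} contains the whole proof of \eqref{goal} and makes no use of OCO. Section~\ref{sec:4} is a supplement, in which the same expansion of a square gives the regret bounds of \cite{Shimkin}, one of them in corrected form. Statement numbers and comments concerning \cite{Shimkin} refer to its arXiv version of March 2015.

{\em Notation:} We work in $\reals^d$ with the Euclidean norm and closed unit ball $B_2$. For a closed convex set $S$, we write $\dist(v,S)$ for the distance from $v$ to $S$, $\proj_S(v)$ for the nearest point, and $h_S(w)=\sup_{s\in S}\inner{w}{s}$ for the support function. Also, $\|\cR-S\|=\sup\{\|r-s\|: r\in\cR,\ s\in S\}$.

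\section{Model and Background}\label{sec:2}

\subsection{Approachability}

The agent and Nature have finite action sets $I$ and $J$, and the rewards are $r(i,j)\in\reals^d$. At stage $t$ the agent picks a mixed action $x_t$ and Nature picks $j_t\in J$. As in \cite{Shimkin}, we work with the smoothed rewards
$$
r_t=r(x_t,j_t)=\sum_i x_t(i)\,r(i,j_t)\,,\qquad \br_t=\frac1t\sum_{k=1}^t r_k\,.
$$
The target $S$ is nonempty, closed and convex. Let $\cR$ be the convex hull of the vectors $r(i,j)$, and put
$$
\delta_t=\dist(\br_t,S)\,,\qquad D=\diam(\cR)\,,\qquad L=\|\cR-S\|\,.
$$
Taking the convex hull of the reward set changes neither $D$ nor $L$.

For $v\notin S$, let $c=\proj_S(v)$ and $u=u_S(v)=(v-c)/\|v-c\|$. The one fact we need about projections is that $\inner{u}{s-c}\le0$ for all $s\in S$. It gives at once
\begin{equation}\label{proj}
h_S(u)=\inner{u}{c}\,,\qquad \inner{u}{y-c}\le\dist(y,S)\,,\qquad \|c-s\|<\|v-s\|
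\end{equation}
for all $y\in\reals^d$ and $s\in S$.

We assume throughout Blackwell's condition, which is equivalent to approachability of $S$ \cite{black}: for each unit vector $u$ there is a mixed action $x_S(u)$ with
\begin{equation}\label{sep}
\inner{u}{r(x_S(u),j)}\le h_S(u)\qquad\text{for all } j\in J\,.
\end{equation}
\emph{Blackwell's algorithm} plays $x_t=x_S(u_S(\br_{t-1}))$ if $t\ge2$ and $\br_{t-1}\notin S$, and plays arbitrarily otherwise.

By \eqref{sep}, no hyperplane strictly separates $\cR$ from $S$, so we may fix a point $\br_0\in\cR\cap S$. The steps of the average then satisfy
\begin{equation}\label{step}
e_t:=\br_t-\br_{t-1}=\frac{r_t-\br_{t-1}}{t}\,,\qquad \|e_t\|\le\frac{D}{t}\,,\qquad t\ge1\,.
\end{equation}

\subsection{Online Convex Optimization}\label{sec:oco}

This subsection is needed only for Section~\ref{sec:4}. In the scheme of \cite{Shimkin}, an online algorithm selects a \emph{steering vector} $w_t\in B_2$ and is then shown the convex loss $f_t(w)=h_S(w)-\inner{w}{r_t}$. Its regret is
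$$
\Reg_T=\sum_{t=1}^T f_t(w_t)-\min_{w\in B_2}\sum_{t=1}^T f_t(w)\,.
$$
Let $c_t=\proj_S(\br_t)$ and $v_t=t(\br_t-c_t)$, so that $\|v_t\|=t\delta_t$. From $h_S(w)\ge\inner{w}{c_t}$ and \eqref{proj},
\begin{equation}\label{lin}
\sum_{k=1}^t f_k(w)\ge-\inner{w}{v_t}\,,\quad\text{with equality if $w=\lambda v_t$ for some $\lambda\ge0$.}
\end{equation}
The minimum in the regret is therefore $-\|v_T\|$, and
\begin{equation}\label{ident}
\Reg_T=T\delta_T+\sum_{t=1}^T f_t(w_t)\,.
\end{equation}
By \eqref{sep} and homogeneity, the agent can answer each $w_t$ so that $f_t(w_t)\ge0$. Any bound $\Reg_T\le a(T)$ then yields $\delta_T\le a(T)/T$. This is the general reduction \cite[Proposition 5]{Shimkin}, with essentially its original proof. The identity \eqref{ident} is also recorded in \cite{Zhao}.

\section{Fast Approachability of Smooth Sets}\label{sec:3}

We first inscribe a ball in the target, and then run Blackwell's argument from its center.

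\subsection{The Inscribed Ball}

The hypothesis is that of \cite{Shimkin}.

\begin{assumption}\label{ass}
The set $S$ is compact and convex, has a unique unit outer normal $n(s)$ at each $s\in\partial S$, and $\|n(s)-n(s')\|\le\kappa_0\|s-s'\|$ for all $s,s'\in\partial S$.
\end{assumption}

Put $\rho=1/\kappa_0$. The next lemma is a form of Blaschke's rolling theorem \cite{Blaschke}; see \cite{AM,LP} for Lipschitz normals. It is mentioned in \cite{Shimkin}, but is neither proved nor used there.

\begin{lemma}\label{lem:ball}
Let Assumption~\ref{ass} hold, let $c\in\partial S$, and let $z=c-\rho\,n(c)$. Then $z+\rho B_2\subset S$.
\end{lemma}
\proof
Let $p$ be a point of the ball that is farthest from $S$. Suppose that $p\notin S$, and let $c'=\proj_S(p)$, so that $u_S(p)=n(c')$. By \eqref{proj}, every $y$ in the ball satisfies
$$
\inner{n(c')}{y-c'}\le\dist(y,S)\le\dist(p,S)=\inner{n(c')}{p-c'}\,.
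$$
Thus $p$ maximizes $\inner{n(c')}{\cdot}$ over the ball, that is, $p=z+\rho\,n(c')$. Hence $\|p-c\|=\rho\|n(c')-n(c)\|\le\|c'-c\|$, contrary to the last inequality in \eqref{proj}.
\qed

\subsection{The Convergence Rate}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every sequence of Nature's actions and every $T\ge1$, Blackwell's algorithm satisfies
$$
T\,\dist(\br_T,S)\;\le\; D+\frac{\kappa_0D^2}{2}\,\ln T\;\le\; C_0(1+\ln T)\,,
$$
where $C_0=\kappa_0DL$.
\end{theorem}
\proof
If $\br_{t-1}$ or $\br_t$ lies in $S$, as is the case for $t=1$, then $t\delta_t\le D$ by \eqref{step}.

Otherwise, let $c=\proj_S(\br_{t-1})$, $u=n(c)$, $z=c-\rho u$ and $m=\delta_{t-1}+\rho$, so that $\br_{t-1}-z=mu$. Lemma~\ref{lem:ball} and the inequality $\|y\|\le(m^2+\|y\|^2)/(2m)$ give
$$
\delta_t+\rho\;\le\;\|\br_t-z\|\;=\;\|mu+e_t\|\;\le\; m+\inner{u}{e_t}+\frac{\|e_t\|^2}{2m}\,.
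$$
The agent's action ensures $\inner{u}{r_t}\le\inner{u}{c}$, so $t\inner{u}{e_t}\le\inner{u}{c-\br_{t-1}}=-\delta_{t-1}$. Subtracting $\rho$, multiplying by $t$ and using $m\ge\rho$, we obtain
$$
t\delta_t\le(t-1)\delta_{t-1}+\frac{\kappa_0D^2}{2t}\,.
$$
The first bound follows by induction, since $\sum_{t=2}^T1/t\le\ln T$. The second holds because $D\le2L$ by the triangle inequality, and $\kappa_0L\ge1$ as $S$ contains a ball of radius $\rho$.
\qed

This completes the proof of \eqref{goal}. Note that the first bound does not involve $L$, so it does not grow with the size of the target.

\begin{remark}[The Logarithm]
{\rm The factor $\ln T$ cannot be dropped from the theorem. Let $S$ be the unit disc. The agent picks $x\in[-1,1]^2$ by mixing the four corners, Nature picks $j=\pm1$, and the reward is $x+jx^\perp$, where $x^\perp$ is $x$ turned through a right angle. The response $x_S(u)=u$ satisfies \eqref{sep}. With this response and $\|x_1\|=1$, the numbers $N_t=t\|\br_t\|$ obey $N_t^2=(N_{t-1}+1)^2+1$, and so $t<N_t\le\sqrt2\,t$. Hence $t\delta_t=N_t-t$ increases at stage $t$ by $1/(N_t+N_{t-1}+1)\ge1/(3t)$, and $T\delta_T\ge\frac13\ln T$.}
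\end{remark}

\section{The Regret of (R)FTL}\label{sec:4}

The rates in \cite{Shimkin} are stated together with regret bounds for the steering vectors. Theorem~\ref{thm:main} does not need these bounds, but we account for them here as well.

\subsection{The logarithmic regret bound}\label{sec:ftl}

Besides \eqref{goal}, Proposition~7 of \cite{Shimkin} asserts that the vectors $w_t=u_S(\br_{t-1})$ satisfy $\Reg_T\le C_0(1+\ln T)$ whenever $\br_T\notin S$. Since $u_S$ is defined only outside $S$, a convention is needed when $\br_{t-1}\in S$. The proof there uses the FTL choice $w_t=0$, and with that choice the assertion is false.

To see this, we adapt the example that \cite{Shimkin} gives for a one-point target. Take $S=[-2,0]$, for which $\kappa_0=1$, and let the agent choose any reward in $[-2,2]$, with no influence from Nature. The rewards $1,-2,2,-2,2,\dots$ form a run of Blackwell's algorithm, and their partial sums alternate between $1$ and $-1$. For even $t$ we have $w_t=1$ and $f_t(w_t)=2$. For odd $t$ we have $w_t=0$ and $f_t(w_t)=0$, taking $w_1=0$. So for every odd $T$ we have $\br_T\notin S$ and, by \eqref{ident}, $\Reg_T=T$. The gap is in the last step of the proof in \cite{Shimkin}. It bounds a difference $f_k(w_k)-f_m(w_{m+1})$ through $\|w_k-w_{m+1}\|$, although $f_k$ and $f_m$ are different functions.

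The inscribed balls provide an extension of $u_S$ for which the assertion is true. Let $K=\{z: z+\rho B_2\subset S\}$ be the compact convex set of their centers, and define
$$
\psi(v)=\frac{v-\proj_K(v)}{\max\{\rho,\ \dist(v,K)\}}\in B_2\,,\qquad v\in\reals^d\,.
$$

\begin{proposition}\label{prop:log}
Let Assumption~\ref{ass} hold. Then $\psi=u_S$ outside $S$. For any sequence $(r_t)$ in $\cR$, the vectors $w_t=\psi(\br_{t-1})$, $t\ge1$, satisfy
$$
\Reg_T\le\frac{\kappa_0D^2}{2}(1+\ln T)\le C_0(1+\ln T)\qquad\text{whenever } \br_T\notin S\,.
$$
\end{proposition}
\proof Given in the Appendix.
\medskip

The statement in \cite{Shimkin} also allows an arbitrary $w_1$. This adds at most $2L$ to the bound, since $|f_1|\le L$ on $B_2$. Some addition is necessary: for $S=[-2,0]$, $\cR=[0,1]$, $r_1=1$ and $w_1=-1$, we have $\Reg_1=4$ and $C_0=3$. Neither correction affects Theorem~\ref{thm:main}, which allows arbitrary play at the first stage and inside $S$.

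\subsection{The regularized bound}

For targets that need not be smooth, \cite{Shimkin} recovers Blackwell's algorithm from RFTL. The following statement covers Lemma~8 and Proposition~9 there, for the regularization weights used in the latter.

\begin{proposition}\label{prop:sqrt}
Let $S$ be compact and convex, let $(r_t)$ be any sequence in $\cR$, and let $\gamma_t=\gamma\sqrt t$ with $\gamma>0$. For $t\ge1$, let $w_{t+1}$ minimize $\sum_{k=1}^tf_k(w)+\frac{\gamma_t}{2}\|w\|^2$ over $B_2$. Then $w_{t+1}=v_t/\max\{\gamma_t,\|v_t\|\}$, and
$$
\Reg_T\le\Big(\frac{L^2}{\gamma}+\frac{\gamma}{2}\Big)\sqrt T+L\|w_1\|\,,\qquad T\ge1\,.
$$
\end{proposition}
\proof Given in the Appendix.
\medskip

Since $L\le L^2/\gamma+\gamma/2$, this bound is at most $(2L^2/\gamma+\gamma)\sqrt T$, which is the leading term of the bound in \cite{Shimkin}. The vector $w_{t+1}$ is a positive multiple of $u_S(\br_t)$ when $\br_t\notin S$, and is zero otherwise. The scheme of Section~\ref{sec:oco} therefore produces Blackwell's algorithm and its $O(T^{-1/2})$ rate.

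The two propositions use steering vectors of the same shape. Indeed, $\psi(\br_t)$ is the RFTL vector for the smaller target $K$ with weight $\rho t$ in place of $\gamma_t$. In this sense a smooth target carries its own regularization.

\appendix
\section*{Appendix}

Both proofs follow the standard smooth-potential method (compare \cite{SSS} and \cite[Lemma~4.4]{AW}). The potentials are Huber smoothings of a distance. We write them as minima of quadratics, so that each step is again the expansion of a square.
\medskip

\noindent{\bf Proof of Proposition \ref{prop:log}:\ \ }
Define
$$
Q(v)=\min_{z\in K,\ m\ge\rho}\ \frac{m^2+\|v-z\|^2}{2m}-\rho\,.
$$
The minimum is attained at $z=\proj_K(v)$ and $m=\max\{\rho,\dist(v,K)\}$, and then $v-z=m\psi(v)$.

Let $v\notin S$. Every $z\in K$ satisfies $\|v-z\|\ge\dist(v,S)+\rho$. Equality holds for $z=\proj_S(v)-\rho\,u_S(v)$, which is in $K$ by Lemma~\ref{lem:ball}. Hence $\psi(v)=u_S(v)$ and $Q(v)=\dist(v,S)$. The lemma also gives $\partial S\subset K+\rho B_2$, and so $h_S(w)\le h_K(w)+\rho\|w\|$ for all $w$.

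Now let $(z,m)$ be optimal for $\br_{t-1}$, so that $\br_{t-1}=z+mw_t$. Using the same pair for $\br_t$ gives
\begin{equation}\label{Qstep}
Q(\br_t)\le Q(\br_{t-1})+\inner{w_t}{e_t}+\frac{\|e_t\|^2}{2\rho}\,.
\end{equation}
By \eqref{proj} for the set $K$, we have $\inner{w_t}{z}=h_K(w_t)$; this is trivial if $w_t=0$. Also, $m=\rho$ unless $\|w_t\|=1$. Therefore
\begin{align*}
Q(\br_{t-1})-\inner{w_t}{\br_{t-1}}
&=\frac m2\,(1-\|w_t\|^2)-\rho-h_K(w_t)\\
&=-\frac\rho2\,(1+\|w_t\|^2)-h_K(w_t)\\
&\le-\rho\|w_t\|-h_K(w_t)\;\le\;-h_S(w_t)\,.
\end{align*}
Multiplying \eqref{Qstep} by $t$ and using this bound and \eqref{step}, we get
$$
t\,Q(\br_t)\le(t-1)\,Q(\br_{t-1})-f_t(w_t)+\frac{\kappa_0D^2}{2t}\,.
$$
Sum over $1\le t\le T$. Since $Q(\br_T)=\delta_T$, the claim follows from \eqref{ident} and $D\le2L$.
\qed

\noindent{\bf Proof of Proposition \ref{prop:sqrt}:\ \ }
Let $m_t=\max\{\gamma_t,\|v_t\|\}$. The unique minimizer of $-\inner{w}{v_t}+\frac{\gamma_t}{2}\|w\|^2$ over $B_2$ is $v_t/m_t$. At this point \eqref{lin} is an equality, so $w_{t+1}=v_t/m_t$. Define
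$$
P_t=\min_{\mu\ge0}\Big\{\frac{\|v_t\|^2}{2(\gamma_t+\mu)}+\frac\mu2\Big\}\,,
$$
where the minimum is attained at $\mu=m_t-\gamma_t$. The choice $\mu=0$ gives $P_1\le L^2/(2\gamma)$, and the arithmetic--geometric mean inequality gives $P_T\ge\|v_T\|-\gamma_T/2$.

For $t\ge2$ we have $\|v_t\|\le t\|\br_t-c_{t-1}\|=\|v_{t-1}+(r_t-c_{t-1})\|$. Take $\mu=m_{t-1}-\gamma_{t-1}$ in $P_t$, so that $\gamma_t+\mu\ge m_{t-1}$, and expand the square:
$$
P_t\le P_{t-1}+\inner{w_t}{r_t-c_{t-1}}+\frac{L^2}{2m_{t-1}}
\le P_{t-1}-f_t(w_t)+\frac{L^2}{2\gamma_{t-1}}\,.
$$
Here we used $h_S(w_t)=\inner{w_t}{c_{t-1}}$. Summing and applying \eqref{ident},
$$
\Reg_T\le f_1(w_1)+\frac{\gamma\sqrt T}{2}+\frac{L^2}{2\gamma}\Big(1+\sum_{t=1}^{T-1}\frac1{\sqrt t}\Big)\,.
$$
The expression in parentheses is at most $2\sqrt T$, and $f_1(w_1)\le L\|w_1\|$.
\qed

\end{document}
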